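# Lower Bounds for Sequential Aggregation over the Generalized Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bunea and Nobel aggregate $M$ bounded regression estimates by averaging $n$ successive exponentially weighted mixtures over an $\ell_1$ ball. For $M\le\sqrt n$ their risk bound exceeds the minimax rate $M/n$ by a logarithmic factor. We study how much can be gained, for bounded responses, by changing the prior on the ball or the learning rate $\eta$. If $\eta\le1/8$, $M\ge3$ and $\eta n/M^2$ is large, the worst-case excess risk under the best prior is of exact order $M\ln(\eta n/M^2)/(\eta n)$. If $n$ is large and $\ln n\le M\le n^\alpha$ for a fixed $\alpha<1/2$, then at every learning rate the excess risk is at least of order $M\ln n/n$ for every log-concave prior, and at least of order $M\ln\ln n/n$ for every prior. In this range, therefore, no prior on the ball and no learning rate make the procedure minimax optimal. The last two bounds also hold for averages of penalized least squares estimates with a fixed convex penalty and a fixed arbitrary penalty, respectively.

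## 1 Introduction

Suppose that we observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ with $|Y|\le1$ and regression function $f$. We are given fixed estimates $F_1,\dots,F_M$ of $f$, each bounded by one. Write $F_\lambda=\sum_j\lambda_jF_j$ and $R(\lambda)=E(Y-F_\lambda(X))^2$. Up to an additive constant, $R(\lambda)$ is the squared $L_2$ distance $\|F_\lambda-f\|^2$. The coefficients range over the generalized simplex

$$\Lambda=\Big\{\lambda\in\mathbb R^M:\sum_j|\lambda_j|\le1\Big\}.$$

The *aggregation cost* of a procedure with output $\hat\lambda\in\Lambda$ is the smallest $\Delta$ such that

$$E\|F_{\hat\lambda}-f\|^2\le\min_{\lambda\in\Lambda}\|F_\lambda-f\|^2+\frac{\Delta}{n}\tag{1}$$

for every distribution of $(X,Y)$. The procedures below use $X$ only through $(F_1(X),\dots,F_M(X))$. The least favorable family is therefore $F_j(x)=x_j$ on $[-1,1]^M$, and we work with it throughout.

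For $M\le\sqrt n$ the optimal cost is of order $M$ (Tsybakov [16]), and least squares over $\Lambda$ attains it (Koltchinskii [10], Lecué [11]). Bunea and Nobel [2] studied a sequential alternative. They place the uniform prior on $\Lambda$, update it by exponential weighting with a small learning rate $\eta$, and average the $n$ posterior means. Their Theorem 1 bounds the cost by a multiple of $(M/\eta)\ln n$. Estimators of this form are called progressive mixtures. For model selection they are optimal in expectation (Catoni [3]), so one may hope that a better prior or learning rate makes them optimal over $\Lambda$.

Existing results do not settle this question. Logarithmic lower bounds for cumulative loss, such as those of Vovk [17] and Hazan and Kale [5], do not transfer to the averaged estimate. For example, the first $n$ running means of a sample have average variance of order $\ln n/n$, while their average has variance of order $1/n$. Mourtada, Vaškevičius and Zhivotovskiy [13] explain why the usual upper bounds for progressive mixtures involve a global complexity, and obtain smaller, local bounds for other estimators.

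In model selection, Audibert [1] showed that progressive mixtures are suboptimal in deviation. Høgsgaard, Rebeschini and Wegel [7] showed that averaging prevents exponential rates for fixed distributions. Without averaging, exponential weights for model selection are suboptimal at large $\eta$ [12] and optimal in expectation at small constant $\eta$ [6].

The closest result known to us is due to Rakhlin, Shamir and Sridharan [15]. They proved that averaged stochastic gradient descent, with step sizes of order $1/k$, can lose a factor $\ln n$. Their example has a boundary optimum, near which the risk grows linearly, so that errors cannot cancel. We use this idea in Lemma 1. Their bound concerns one algorithm and does not grow with the dimension.

### 1.1 Overview and Motivation

A boundary example alone does not answer our question. A prior with atoms can reach a vertex very quickly, and so can any prior with full support when $\eta$ is large. We show that neither remedy attains the optimal cost. For large $n$ and $\ln n\le M\le n^\alpha$, with $\alpha<1/2$ fixed, the results are as follows.

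| Prior on $\Lambda$ | Learning rate | Order of $\Delta$ |
|---|---|---|
| best possible | any constant $\eta\le1/8$ | exactly $M\ln n$ |
| any log-concave | any, possibly depending on $n,M$ | at least $M\ln n$ |
| uniform | any, possibly depending on time and data | at least $M\ln n$ |
| arbitrary | any, possibly depending on $n,M$ | at least $M\ln\ln n$ |

The third row includes $\eta=\infty$. Thus averaging the successive least squares estimates over $\Lambda$ loses a factor $\ln n$, although the last of them is minimax optimal.

### 1.2 Outline

Section 2 determines the cost of the best prior at small learning rates. Section 3 treats all learning rates and general penalties. Appendices I, II and III prove Theorems 1, 2 and 3. The letters $c,C$ denote positive absolute constants, and $c_\alpha,C_\alpha$ depend only on $\alpha$. Their values may change between occurrences and have not been optimized.

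## 2 The Best Prior at a Given Learning Rate

### 2.1 Aggregation Procedure A: Exponential Weights

**Given:** A probability measure $\pi$ on $\Lambda$ and a number $\eta>0$. Both may depend on $n$, $M$ and the base estimates, but not on the data or their distribution.

**Step 1:** Let $C_k(\lambda)=\sum_{i\le k}(Y_i-F_\lambda(X_i))^2$. For $0\le k<n$ form the probability measure

$$\rho_k(d\lambda)\propto e^{-\eta C_k(\lambda)}\pi(d\lambda).\tag{2}$$

**Step 2:** Return

$$\hat\lambda=\frac1n\sum_{k=0}^{n-1}\int\lambda\,\rho_k(d\lambda).\tag{3}$$

The uniform prior gives Procedure 2 of [2]. (The definition of $C_k$ printed there has a factor $1/k$ that is absent from the proofs. We follow the proofs, and Theorem 2(b) covers both readings.) Discrete priors give their Procedure 1 and the grid estimator of their Theorem 2.

### 2.2 Performance Bound

**Theorem 1.** *Let $M\ge3$ and $\min(\eta,1)\,n\ge CM^2$.*

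*(a) For every prior $\pi$ on $\Lambda$, Procedure A has*

$$\Delta\ge c\,\frac M\eta\ln\frac{\eta n}{M^2}.$$

*(b) If $\eta\le1/8$ and $\pi$ is uniform on $\Lambda\cap s^{-1}\mathbb Z^M$, where $s=\lceil\sqrt{\eta n}\,\rceil$, then*

$$\Delta\le C\,\frac M\eta\ln\frac{\eta n}{M^2}.$$

**Remark.** Theorem 1 of [2] uses either a constant $\eta$ or an $\eta$ of order $(\ln n)^{-2}$. For $3\le M\le n^\alpha$ with $\alpha<1/2$, the resulting costs $M\ln n$ and $M\ln^3n$ cannot be reduced in order by any change of prior on $\Lambda$. Part (a) needs only noiseless distributions.

## 3 Lower Bounds at Every Learning Rate

The bound in Theorem 1 weakens as $\eta$ grows. Large learning rates require a different argument, which applies to a wider class of procedures. Write $\rho(h)=\int h\,d\rho$.

### 3.1 Aggregation Procedure B: Penalized Weights

**Given:** A penalty $\Psi$ on probability measures on $\Lambda$, with values in $[0,\infty]$ and minimum zero. It may depend on $n$ and $M$, but not on $k$, the data or their distribution.

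**Step 1:** For $0\le k<n$ let $\rho_k$ minimize $\rho(C_k)+\Psi(\rho)$. We assume that minimizers exist and are chosen measurably.

**Step 2:** Return the average (3).

Procedure A is the case $\Psi(\rho)=\eta^{-1}\mathrm{KL}(\rho\|\pi)$. Least squares over $\Lambda$ with a penalty $\psi$ is the case in which $\Psi(\delta_\lambda)=\psi(\lambda)$ and $\Psi$ is infinite off point masses.

### 3.2 Results

A prior is called log-concave if it has a log-concave density on the affine hull of its support.

**Theorem 2.** *(a) Let $0<\alpha<1/2$ and $C_\alpha\le M\le n^\alpha$. Consider Procedure A with any log-concave prior on $\Lambda$ and any $\eta>0$, or averaged least squares over $\Lambda$ with any fixed convex penalty $\psi$. Then*

$$\Delta\ge c_\alpha M\min\{M,\ln n\}.$$

*(b) Let $C\le M\le\sqrt n/C$ and let $\pi$ be uniform on $\Lambda$. In (2), replace $\eta$ by any measurable function $\eta_k\in(0,\infty]$ of the sample. When $\eta_k=\infty$, let $\rho_k$ be supported on the minimizers of $C_k$ in $\Lambda$. Then*

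$$\Delta\ge cM\min\{M,\ln(n/M^2)\}.$$

Part (a) does not cover priors that favor sparse vectors, such as spike-and-slab priors. The next result needs no regularity.

**Theorem 3.** *Let $0<\alpha<1/2$ and $C_\alpha\le M\le n^\alpha$. For every penalty $\Psi$, Procedure B has*

$$\Delta\ge c_\alpha M\ln\min\{M,\ln n\}.$$

*In particular, this holds for Procedure A with every prior on $\Lambda$ and every $\eta>0$.*

**Remarks.** Every distribution used in the lower bounds has finite support, and its risk is minimized over $\Lambda$ at a point of the probability simplex $S$. The lower bounds therefore also hold when the minimum in (1) is taken over convex or sub-convex weights.

The proofs use the facts that $\rho_k$ is supported on $\Lambda$ and that (3) gives equal weight to all $k$. We make no claim about other supports or other averages. We do not know whether the iterated logarithm in Theorem 3 is attained by some penalty.

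## 4 Appendix I: Proof of Theorem 1

### 4.1 Preliminaries

Let $|\cdot|$ be the Euclidean norm, $|\cdot|_1$ the $\ell_1$ norm, $e_j$ the coordinate vectors, and $1_I=\sum_{j\in I}e_j$. Put $D(\lambda)=1-\sum_j\lambda_j$. For $\lambda\in\Lambda$,

$$\sum_j(|\lambda_j|-\lambda_j)\le D(\lambda).\tag{4}$$

For Procedure B and continuous $h$ on $\Lambda$, define

$$G(h)=\inf_\rho\{\rho(h)+\Psi(\rho)\}.$$

The functional $G$ is increasing, commutes with the addition of constants, and satisfies $G(0)=0$. As $\Psi\ge0$, we have $G(th)\le tG(h)$ for $t\ge1$. If $\rho$ attains $G(h)$, then

$$G(h')\le G(h)+\rho(h'-h).\tag{5}$$

For $q\in[0,1]^M$ and $0<a\le1/2$, call the observation $(X,Y)=(aq,\frac12+a)$ a *cost point*. Let $L(\lambda)=1-q\cdot\lambda$, which lies in $[0,2]$ on $\Lambda$. The loss at the cost point is $\frac14+h_a(\lambda)$, where

$$h_a=aL+a^2L^2,\qquad aL\le h_a\le2aL\le4a.$$

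**Lemma 1.** *Let $v\in S$ satisfy $L(v)=0$. Suppose that an observation is the cost point with probability $p$, and is otherwise drawn from a law with $E(Y|X)=v\cdot X$. Then every estimator of the form (3) satisfies*

$$pa\sum_{k<n}E\rho_k(L)\le\Delta.$$

**Proof.** On $\Lambda$ we have $R(\lambda)-R(v)\ge paL(\lambda)\ge0$. Apply this at $\hat\lambda$ and use that $L$ is affine. ■

Throughout, $\xi,\xi_1,\xi_2,\dots$ are independent and uniform on $\{-1,1\}^M$.

**Lemma 2.** *Let $\delta_i$ be independent Bernoulli variables with mean $p\in[1/5,1/2]$, independent of the $\xi_i$. If $k\ge1000M^2$, then with probability at least $0.95$ all eigenvalues of $\sum_{i\le k}\delta_i\xi_i\xi_i^T$ lie in $[k/10,k]$. On this event $\sum_{i\le k}\delta_i\ge k/10$.*

**Proof.** The expected squared Frobenius distance from the matrix to $pkI$ is at most $kM^2/2$. By Markov's inequality the distance exceeds $k/10$ with probability at most $50M^2/k$. The sum of the $\delta_i$ is a diagonal entry. ■

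### 4.2 Segments Issuing from a Vertex

Fix $v\in S$ with $v_1=0$. Let $P_{v,a}$ be the equal mixture of the cost point with $q=(0,1,\dots,1)$ and the law of

$$X=(\xi\cdot v,\xi^{(2)},\dots,\xi^{(M)}),\qquad Y=\xi\cdot v,$$

where $\xi^{(j)}$ is the $j$th coordinate of $\xi$. Under the latter law $Y=X\cdot v=X\cdot e_1$, so the whole segment from $e_1$ to $v$ fits perfectly. Lemma 1 applies with $p=1/2$. Moreover $|\lambda_1|\le L$ and $D\le2L$ on $\Lambda$.

Put $A_v\lambda=\lambda-\lambda_1e_1-(1-\lambda_1)v$. Then

$$C_k(\lambda)-C_k(v)=V_k(\lambda)+N_kh_a(\lambda),$$

where $N_k$ counts the cost points and $V_k$ sums $(\xi_i\cdot A_v\lambda)^2$ over the other observations. By Lemma 2, if $k\ge1000M^2$, then with probability at least $0.9$,

$$V_k(\lambda)\ge k|A_v\lambda|^2/10\ \text{ for all }\lambda,\qquad N_k\ge k/10.\tag{6}$$

**Lemma 3.** *For Procedure B, $G(V_k)\le16\Delta$ for every $k<n$ and every sample from $P_{v,a}$.*

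**Proof.** First consider the distribution concentrated on the cost point with $q=e_1$ and $a=1/2$. Its excess loss $h$ satisfies $(1-\lambda_1)/2\le h\le1-\lambda_1$. Telescoping (5) and applying Lemma 1 gives

$$G(nh)\le\sum_{k<n}\rho_k(h)\le2\Delta.$$

Hence $G(4n(1-\lambda_1))\le16\Delta$, which is a statement about $\Psi$ alone. Under $P_{v,a}$ we have $V_k\le n|\lambda-e_1|_1^2\le4n(1-\lambda_1)$. ■

### 4.3 Proof of the Theorem

**Proof of Theorem 1(a).** Put $t=\eta n/M^2$, $c_0=6400^{-2}$ and $\Delta_0=c_0(M/\eta)\ln t$. Suppose that $\Delta\le\Delta_0$. Fix $v$ as above and use $P_{v,a}$ with $a=100\Delta_0/n\le1/2$.

Lemma 1 gives $\sum_kE\rho_k(L)\le n/50$. Some $k\in[n/2,n)$ therefore has $E\rho_k(L)\le1/16$. By Markov's inequality there is a sample for which both $\rho_k(L)\le1/8$ and (6) hold. For this sample, Lemma 3 gives

$$\eta^{-1}\mathrm{KL}(\rho_k\|\pi)+\rho_k(V_k)\le G(V_k+N_kh_a)\le16\Delta_0+4an=416\Delta_0.$$

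Let $r=200\sqrt{\Delta_0/n}$ and

$$E_v=\{\lambda\in\Lambda:|\lambda_1|\le1/2,\ |A_v\lambda|\le r\}.$$

As $\rho_k(|\lambda_1|)\le1/8$ and $\rho_k(|A_v\lambda|^2)\le8320\Delta_0/n$, we have $\rho_k(E_v)\ge1/2$. The inequality $\mathrm{KL}(\rho\|\pi)\ge\rho(E)\ln(1/\pi(E))-\ln2$ now yields

$$\pi(E_v)\ge\tfrac14e^{-832\eta\Delta_0}\ge\tfrac14t^{-M/24}.\tag{7}$$

This holds for every $v\in S$ with $v_1=0$.

Since $A_v\lambda-A_{v'}\lambda=(1-\lambda_1)(v'-v)$, the sets $E_v$ and $E_{v'}$ are disjoint when $|v-v'|>4r$. Let $(v_3,\dots,v_M)$ range over a maximal subset of $[0,1/M]^{M-2}$ with this separation, and put the remaining mass in $v_2$. The unit ball of $\mathbb R^{M-2}$ has volume at most $(8/\sqrt M)^{M-2}$. The number of points is therefore at least

$$(32r\sqrt M)^{-(M-2)}=(t/\ln t)^{(M-2)/2}\ge t^{M/12}.$$

Summing (7) gives $t^{M/24}\le4$, which is false for $t>4^8$. ■

**Proof of Theorem 1(b).** Proposition 1 of [2] shows that, for $\eta\le1/8$, the uniform prior on $N$ functions bounded by one has excess risk at most $\ln N/(\eta n)$ over the best of them. Here

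$$N\le2^M\binom{M+s}{M}\le(2e(1+s/M))^M.$$

To approximate $\lambda\in\Lambda$, we apply Maurey's sampling argument to fractional parts. Write $s|\lambda_j|=n_j+b_j$ with $n_j$ an integer and $0\le b_j<1$. Let $b=\lceil\sum_jb_j\rceil$, so that $b\le M$ and $b+\sum_jn_j\le s$. To the vector $(\operatorname{sign}(\lambda_j)n_j)_j$ add $b$ independent vectors, each equal to $\operatorname{sign}(\lambda_j)e_j$ with probability $b_j/b$ and to zero with the remaining probability. Division by $s$ gives a random grid point with mean $\lambda$ and expected risk at most $R(\lambda)+M/s^2$. Hence $\Delta\le(M+\ln N)/\eta$, as required. ■

## 5 Appendix II: Proof of Theorem 2

We state two lemmas, deduce the theorem, and then prove the lemmas. The first says that a procedure with small cost can concentrate near any point of the face $\{v\in S:v_1=0\}$ at a small penalty. Define

$$\varphi_{v,r}(\lambda)=|\lambda-v|^2/r^2+D(\lambda)/r.$$

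**Lemma 4.** *Let $\alpha<1/2$, $C_\alpha\le M\le n^\alpha$ and $K=n^{\alpha+1/2}$. For Procedure B and every $v\in S$ with $v_1=0$,*

$$G(K\varphi_{v,1})\le C_\alpha(\Delta+1).$$

### 5.1 A Distribution with Many Time Scales

Take $\tau\ge10$, $r>0$ and positive integers $m,d,w$. Put $\theta=m/d$ and $Q=20\tau/\theta$. Assume

$$d\ge M/5,\qquad\theta\le e^{-20\tau^2},\qquad r\le M^{-1/2},\qquad nr^2\ge Q^64^wm.\tag{8}$$

Let $J$ and $B$ be disjoint sets of $d$ coordinates, and let $g_0,\dots,g_w$ be further distinct coordinates, called *gates*. A *base point* is a vector $v\in S$ such that

$$v_j=0\ \text{ on }J\cup\{g_1,\dots,g_w\},\qquad v_{g_0}=2r,\qquad v_j\ge r/\sqrt d\ \text{ on }B.$$

For $1\le l\le w$, its *successors at level $l$* are the points

$$u=v+r(e_{g_l}-e_{g_0})+r2^{-l}d^{-1/2}(1_T-\theta1_B),\qquad T\subset J,\ |T|=m.$$

They belong to $S$. For $z\in\mathbb R^M$ define

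$$\ell_0(z)=\Big|\sum_jz_j\Big|+\sum_{i=1}^w4^{-i}|z_{g_i}|,\qquad
\ell_1(z)=\frac1{\sqrt d}\sum_{j\in J}z_j-\theta\sum_{i=1}^w2^{-i}z_{g_i},\qquad
\ell_2(z)=\sum_{i=0}^wz_{g_i},$$

and the convex function

$$W(z)=\ell_0(z)+\ell_1(z)^2+\ell_2(z)^2+|z_J|^2+4^{-w}|z|^2.$$

For any $u\in S$ write $W_{u,r}(\lambda)=W((\lambda-u)/r)$. Cauchy–Schwarz gives $W(z)\le|\sum_jz_j|+|z|+(w+5)|z|^2$. Thus on $\Lambda$, for every $A\ge1$,

$$4^{-w}\varphi_{u,r}\le W_{u,r},\qquad AW_{u,r}\le1+A^2(w+6)\varphi_{u,r}.\tag{9}$$

Put $k_l=4^{l-w}n$, $\gamma=Q^3\sqrt{m/k_0}$ and $a_0=m/(rk_0)$. By (8),

$$\gamma\le r,\qquad a_0\le1/2,\qquad k_0\ge Q^4M^2.$$

Fix a base point $v$ and $a\in[a_0,1/2]$, and write $z=(\lambda-v)/r$. An observation has one of five equally likely types. In types 2–5 we specify $X$ through the linear form $X\cdot(\lambda-v)$.

1. The cost point with $q_{g_i}=1-(a_0/a)4^{-i}$ for $i\ge1$, and $q_j=1$ otherwise. Thus $aL=aD+a_0\sum_{i\ge1}4^{-i}\lambda_{g_i}$.
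2. The form is $\tau\sqrt{d/k_0}\;\xi_J\cdot z_J$, and $Y$ is an independent random sign.
3. The form is $\gamma\ell_1(z)$, and $Y=X\cdot v$.
4. The form is $\gamma\ell_2(z)$, and $Y=X\cdot v$.
5. The form is $\sqrt{m/n}\;\xi\cdot z$, and $Y=X\cdot v$.

In types 2–5 the entries of $X$ are bounded by $\gamma/r\le1$, and in type 2 we have $X\cdot v=0$. The distribution is therefore admissible, and Lemma 1 applies with $p=1/5$.

The coordinates in $J$ see pure noise. Type 3 requires any mass placed on them to be matched by mass on the gates, and type 4 limits the total gate mass. Gate $i$ permits amplitude proportional to $2^{-i}$ at a cost proportional to $4^{-i}$. Near time $k_l$, the gain from fitting noise exceeds the cost of gate $l$. The gates thus imitate a curved boundary. The connection between curved boundaries and logarithmic regret was studied by Huang et al. [8].

Let $H_k=C_k-C_k(v)$.

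**Lemma 5.** *Let $1\le l\le w$ and $k_l/2\le k<k_l$. On an event $\Omega_k$ of probability at least $1/2$, there is a successor $u$ at level $l$ such that, everywhere on $\Lambda$,*

$$H_k\ge-4m+m4^{l-3}W_{v,r}-5Q^2kaL,\tag{10}$$

$$H_k\le-(\tau^2-9)m+Q^6m4^lW_{u,r}+2k(a-a_0)D.\tag{11}$$

We record two consequences. First, suppose there are constants $\beta_l$ such that $5Q^2ka\rho_k(L)\ge\beta_l$ on $\Omega_k$ whenever $k_l/2\le k<k_l$. The sum of $1/k$ over each such range is at least $1/4$. Lemma 1 and $L\ge0$ then give

$$200Q^2\Delta\ge\sum_{l=1}^w\beta_l.\tag{12}$$

Second, consider Procedure B with $a=a_0$. Bound $G(H_k)=\rho_k(H_k)+\Psi(\rho_k)$ from below by (10) and from above by (11). On $\Omega_k$ this gives

$$5Q^2ka\rho_k(L)\ge(\tau^2-13)m+G(m4^{l-3}W_{v,r})-G(Q^6m4^lW_{u,r}).\tag{13}$$

### 5.2 Proof of the Theorem

**Proof of Theorem 2(a).** For the procedures in question, $u\mapsto G(AW_{u,r})$ is convex for every $A\ge0$. For convex penalties this holds because partial minimization preserves convexity. For log-concave priors we have $G(h)=-\eta^{-1}\ln\int e^{-\eta h}d\pi$, and it follows from Prékopa's theorem [14] that marginals of log-concave functions are log-concave.

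Take $\tau=10$, $d=\lfloor M/4\rfloor$ and $m=\lfloor e^{-2000}d\rfloor$. For large $M$ we have $m\ge cM$ and $Q\le C$. Let $b$ be the least integer with $4^b\ge Q^6$, and let

$$w=\min\{d,\lfloor(1/2-\alpha)(\ln n)/10\rfloor\}.$$

Choose $J$, $B$ and the gates so as to avoid coordinate 1. For $1\le j\le w+1$ put

$$r_j=\frac{2^{-j}}{w\sqrt M},\qquad v^j=2r_je_{g_0}+(1-2r_j)\frac{1_B}{d}.$$

For $M\ge C_\alpha$ we have $m16^{w+b}(w+6)\le Kr_j^2$. In particular (8) holds, and $v^j$ is a base point for $r_j$. By (9), Lemma 4 and $\varphi_{u,r}\le\varphi_{u,1}/r^2$,

$$0\le G(m4^lW_{u,r_j})\le\Delta_1:=m+C_\alpha(\Delta+1)\tag{14}$$

for all $l\le w+b$ and all $u\in S$ with $u_1=0$. Define $\Phi(j,l)=G(m4^lW_{v^j,r_j})$.

If $j\le w$ and $u$ is a successor of $v^j$ at level $l$, then

$$u-v^{j+1}=r_j\big[e_{g_l}-1_B/d+2^{-l}d^{-1/2}(1_T-\theta1_B)\big].$$

This vector is negative only on $B$. As $wr_j\sqrt M\le1/2$, the point $u^*=v^{j+1}+w(u-v^{j+1})$ lies in $S$. Now $u=(1-1/w)v^{j+1}+u^*/w$. Convexity, (14) and $W(z)\le W(2z)$ give

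$$G(Q^6m4^lW_{u,r_j})\le\Phi(j+1,l+b)+\Delta_1/w.$$

Insert this in (13) and apply (12). For each $j\le w$,

$$200Q^2\Delta\ge87wm-\Delta_1+\sum_{l=1}^w\big[\Phi(j,l-3)-\Phi(j+1,l+b)\big].$$

Average over $j=1,\dots,w$. A subtracted term cancels unless its first argument is $w+1$ or its second argument exceeds $w-3$. At most $(b+4)w$ such terms remain, so

$$200Q^2\Delta\ge87wm-(b+5)\Delta_1.$$

Substituting the value of $\Delta_1$ gives $\Delta\ge c_\alpha wm$ for $M\ge C_\alpha$. ■

**Proof of Theorem 2(b).** Use the construction in dimension $M'=\lceil M/2\rceil$, and set the remaining coordinates of $X$, $q$, $v$ and $u$ to zero. Lemma 5 applies to $\mu=(\lambda_1,\dots,\lambda_{M'})$, and (12) remains valid. Take

$$\tau=10,\quad d=\lfloor M'/4\rfloor,\quad m=\lfloor e^{-2000}d\rfloor,\quad r=\frac1{4\sqrt M},\quad a=\frac12,$$

and $v=2re_{g_0}+(1-2r)1_B/d$. Let $w\le d$ be the largest integer allowed by (8). Then $w\ge c\min\{M,\ln(n/M^2)\}$. By (12), it suffices to show that $5Q^2ka\rho_k(L)\ge m$ on $\Omega_k$. Fix a sample in $\Omega_k$ and write $\eta=\eta_k$.

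Suppose that $\eta\ge M/m$. We use the standard inequality $\rho_k(H_k)\le H_k(u)+M/\eta$ (compare [9]), which is immediate for $\eta=\infty$. For finite $\eta$, let $Z(\eta)=\int_\Lambda e^{-\eta(H_k-H_k(u))}d\lambda$. Contracting $\Lambda$ towards $u$ and using convexity gives $Z(\eta)\ge s^MZ(s\eta)$ for $0<s\le1$. Differentiation at $s=1$ proves the inequality. By (11) at $\lambda=u$, it follows that $\rho_k(H_k)\le-90m$. Integrating (10) gives the claim.

Suppose that $\eta<M/m$. Under $\rho_k$, the density $p$ of $\mu$ is proportional to $(1-|\mu|_1)^{M-M'}e^{-\eta C_k(\mu)}$. It is Lipschitz and vanishes on the boundary of the $\ell_1$ ball. Hence $\int\operatorname{div}(\mu p)=0$, which reads

$$(M-M')\,\rho_k\Big(\frac1{1-|\mu|_1}\Big)=M-\eta\rho_k(\mu\cdot\nabla C_k)\le M+4\eta k.$$

As $L\ge1-|\mu|_1$ and $k\ge m$, Jensen's inequality gives

$$\rho_k(L)\ge\frac{M-M'}{M+4\eta k}\ge\frac m{15k}.$$

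This again gives the claim. ■

### 5.3 Proofs of the Lemmas

**Proof of Lemma 4.** We use a discrete form of thermodynamic integration (see [4]). Couple the samples from $P_{v,a}$ so that $V_k$ and $N_k$ do not depend on $a$. Put $G_k(a)=G(V_k+N_kh_a)$, which is nonnegative and increasing in $a$.

For $a\le1/4$ we have $h_{2a}-h_a\le4aL$. By (5) and Lemma 1,

$$\sum_{k=1}^{n-1}\frac{E[G_k(2a)-G_k(a)]}{k}\le4a\sum_{k<n}E\rho_k(L)\le8\Delta.$$

Sum over $a=2^{-j}$ for $2\le j\le\lceil\log_2n\rceil$. At the smallest of these values, Lemma 3 gives $G_k(a)\le16\Delta+4$. Since $\sum_{K\le k<n}1/k\ge c_\alpha\ln n$, some $k\ge K$ satisfies

$$EG_k(1/2)\le C_\alpha(\Delta+1).$$

We have $K\ge1000M^2$, so (6) holds with probability at least $0.9$. On that event $V_k+N_kh_{1/2}\ge K(|A_v\lambda|^2+L)/20$. Also $\lambda-v=A_v\lambda+\lambda_1(e_1-v)$, whence

$$\varphi_{v,1}\le2|A_v\lambda|^2+4\lambda_1^2+2L\le6(|A_v\lambda|^2+L).$$

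Thus $G(K\varphi_{v,1})\le120G_k(1/2)$ on the event. Taking expectations completes the proof. ■

**Proof of Lemma 5.**

*The event.* Let $U=k_l^{-1/2}\sum Y_i(\xi_i)_J$, where the sum is over observations $i\le k$ of type 2. Let $\Omega_k$ be the event that

- the conclusions of Lemma 2 hold for each of types 2–5;
- $\sum_{j\in J}U_j^4\le30d$;
- at least $m$ of the $U_j$ are at least $\tau$.

The first requirement fails with probability at most $0.2$. As $EU_j^4\le3$, the second fails with probability at most $0.1$.

For the third, condition on the types, with $N\ge k/10\ge k_l/20$ observations of type 2. The $U_j$ are then independent, and $N\ge\theta^{-2}$. With $Z$ standard normal, the Berry–Esseen theorem gives

$$P(U_j\ge\tau)\ge P(Z\ge5\tau)-N^{-1/2}\ge99\theta.$$

By Chebyshev's inequality, the third requirement fails with conditional probability at most $0.02$. Hence $P(\Omega_k)\ge1/2$.

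On $\Omega_k$, choose a set $T$ of $m$ coordinates with $U_j\ge\tau$, and let $u$ be the corresponding successor. Put $\zeta=2^l\sqrt d\,z_J$. The contribution $H^{(2)}$ of type 2 to $H_k$ satisfies

$$-2\tau U\cdot\zeta+\tau^2|\zeta|^2/20\le H^{(2)}\le-2\tau U\cdot\zeta+\tau^2|\zeta|^2.\tag{15}$$

*Proof of (10).* Completing the square gives

$$-2\tau U_j\zeta_j+\tau^2\zeta_j^2/40\ge-Q|\zeta_j|-40(|U_j|-10/\theta)_+^2.$$

Since $(|U_j|-10/\theta)_+\le\theta U_j^2/40$, the last terms sum in absolute value to at most $m$. The unused half of the quadratic term in (15) is at least $m4^l|z_J|^2$. Therefore

$$H^{(2)}\ge m4^l|z_J|^2-m-Q|\zeta|_1.\tag{16}$$

By (4) and the definitions of $\ell_1$ and $\ell_2$,

$$|\zeta|_1\le2^ld|\ell_1|+m\sum_{i\ge1}2^{l-i}|z_{g_i}|+2^l\sqrt d\,\frac Dr,\qquad
\sum_{i\ge1}|z_{g_i}|\le2+|\ell_2|+\frac Dr.$$

Use $2^{l-i}\le Q^{-1}+Q4^{l-i}$, $d\le Qm$ and $D/r=|\sum_jz_j|$ to obtain

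$$Q|\zeta|_1\le2m+Q^2m2^l(|\ell_1|+|\ell_2|)+Q^2m4^l\ell_0.\tag{17}$$

Again by (4), $aL\ge a_0(\frac34D+\sum_{i\ge1}4^{-i}|\lambda_{g_i}|)\ge a_0r\ell_0/2$. As $k_la_0r=m4^l$, this gives

$$m4^l\ell_0\le4kaL.\tag{18}$$

Types 3 and 4 contribute at least $Q^6m4^l\ell_i^2/20$, for $i=1$ and $i=2$ respectively, and

$$Q^6m4^l\ell_i^2/20-Q^2m2^l|\ell_i|\ge m4^l\ell_i^2-m/2.$$

Type 5 contributes at least $m4^{l-w}|z|^2/20$, and type 1 contributes a nonnegative amount. Together with (16)–(18), these bounds yield

$$H_k\ge-4m+\frac{m4^l}{20}\big(W(z)-\ell_0(z)\big)-4Q^2kaL.$$

One more use of (18) proves (10).

*Proof of (11).* Put $z'=(\lambda-u)/r$, so that $\zeta=1_T+\zeta'$ with $\zeta'=2^l\sqrt d\,z'_J$. On $\Omega_k$ we have $U\cdot1_T\ge\tau m$ and $|U|^2\le6d$. By (15),

$$H^{(2)}\le-\tau^2m+3\tau^2\sqrt d\,|\zeta'|+\tau^2|\zeta'|^2\le-\tau^2m+m+Q^4m4^l|z'_J|^2.$$

The vector $(u-v)/r$ has squared norm at most 3. At this vector $\ell_1=\ell_2=0$ and $\ell_0=4^{-l}$. Consequently:

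- types 3 and 4 contribute at most $Q^6m4^l(\ell_1(z')^2+\ell_2(z')^2)$;
- type 5 contributes at most $m4^{l-w}|z|^2\le6m+2m4^{l-w}|z'|^2$;
- type 1 contributes at most $2kaL\le2k(a-a_0)D+2m+2m4^l\ell_0(z')$.

Adding these bounds proves (11). ■

## 6 Appendix III: Proof of Theorem 3

By (13), a procedure with small cost must assign a substantially larger penalty to some successor than to its base point. We move to that successor and repeat the construction on a smaller scale. Lemma 4 limits the total increase.

Let $N=\min\{M,\ln n\}$, which is as large as we wish when $M\ge C_\alpha$. Set

$$\tau^2=\frac{\ln N}{400},\qquad d=\lfloor M/4\rfloor,\qquad m=\lfloor dN^{-1/20}\rfloor.$$

For large $N$ we have $\tau\ge10$, $\theta\le e^{-20\tau^2}$ and $Q\le N^{1/12}$. Further set

$$w=\lceil Q^4\rceil,\qquad t=\lfloor1/\theta\rfloor,\qquad\Gamma=Q^{12}16^w(w+6),\qquad r_s=\Gamma^{-2s}M^{-1/2}.$$

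Both $t(w+1)$ and $(4t+2)\ln\Gamma$ are $O(Q^5)$, and hence at most $\sqrt N$ for large $N$. It follows that

$$t(w+1)<d,\qquad mM\Gamma^{4t+2}\le n^{2\alpha}e^{\sqrt{\ln n}}\le K\le n.\tag{19}$$

In particular, (8) holds for $r_1,\dots,r_t$.

Leaving coordinate 1 unused, reserve disjoint sets consisting of a pool of $2d$ coordinates, a set $B$ of $d$ coordinates, and gates $g_0^s,\dots,g_w^s$ for each stage $s\le t$. Let $v^1\in S$ put mass $2r_s$ on each $g_0^s$ and spread the rest equally over $B$. Each $v^{s+1}$ will be a successor of $v^s$, formed with the gates of stage $s$ and with $r=r_s$.

Any such sequence consists of valid base points. Before stage $s$, its gates are untouched. At most $(s-1)m\le d$ pool coordinates are nonzero, so $d$ zero coordinates are available to form $J$. The coordinates in $B$ start at no less than $1/(2d)$ and lose at most $\sum_sr_s/\sqrt d\le1/(4d)$ in total. They therefore remain at least $r_s/\sqrt d$.

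Put $\Phi_s=G(m\varphi_{v^s,\Gamma r_s})\ge0$. We have $\Gamma\varphi_{u,\Gamma r}\le\varphi_{u,r}$ for all $u$ and $r$, and $r_s/\Gamma=\Gamma r_{s+1}$. Thus (9) gives, for $1\le l\le w$,

$$G(m4^{l-3}W_{v^s,r_s})\ge\Phi_s,\qquad G(Q^6m4^lW_{u,r_s})\le m+G(m\varphi_{u,\Gamma r_{s+1}}).\tag{20}$$

Suppose that at some stage $s\le t$ every successor $u$ of $v^s$ satisfies

$$G(m\varphi_{u,\Gamma r_{s+1}})\le\Phi_s+\tau^2m/2.\tag{21}$$

Use the distribution of Section 5.1 with base point $v^s$ and $a=a_0$. By (13) and (20), on every $\Omega_k$,

$$5Q^2ka\rho_k(L)\ge(\tau^2/2-14)m\ge m.$$

Then (12) gives $\Delta\ge wm/(200Q^2)\ge\tau^2d$.

Otherwise, at each stage choose a successor that violates (21) and call it $v^{s+1}$. After $t$ stages,

$$\Phi_{t+1}\ge t\tau^2m/2\ge\tau^2d/4.$$

By (19), $m\varphi_{v^{t+1},\Gamma r_{t+1}}\le K\varphi_{v^{t+1},1}$. The first coordinate of $v^{t+1}$ is zero, so Lemma 4 gives $\tau^2d/4\le C_\alpha(\Delta+1)$.

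In both cases $\Delta\ge c_\alpha M\ln N$ for $M\ge C_\alpha$. ■
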